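# A Sample-Path Proof of Asymptotic Optimality for Coordinated Overbooking and Capacity Control

Claude

*Autonomous unpublished manuscript*

Karaesmen and van Ryzin (2004) proposed a two-stage method for setting overbooking levels and seat allocations on a network. Their main theorem states that the resulting primal allocation policy is asymptotically optimal as demand and capacity grow by a common factor $k$. We give a short, self-contained proof. The setting is theirs: Poisson overbooking costs, and demand formed from $k$ independent copies of a process with finite variances. We make explicit the assumption that the physical capacity can earn positive revenue. The proof rests on one sample-path comparison and uses no convexity or optimality conditions. It gives a relative error of $O(k^{-1/2})$, against both the two-stage problem and the joint problem that it approximates. It also avoids a step of the original argument that can fail.

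## 1. Introduction

An airline that faces no-shows must decide how many reservations to take on each leg and how to divide them among its products. Karaesmen and van Ryzin (2004), henceforth KvR, link these decisions through *virtual capacities*. The airline fixes a ceiling on the bookings for each leg and is charged the overbooking cost of that ceiling. Replacing demand by its mean gives a deterministic problem, whose solution supplies a booking limit for each product. The policy that enforces these limits is the *primal allocation* (PA) policy.

Theorem 1 of KvR says that the optimal two-stage value, divided by the expected net revenue of the PA policy, tends to one in a fluid scaling. Our aim is to prove this as directly as possible, for their model and under the nondegeneracy condition just mentioned.

The idea is to take any vector of bookings, even one chosen in hindsight, and cut it off at mean demand. The cut cannot raise the overbooking cost, and it loses only the fares of demand *above* the mean. What remains is an allocation that the deterministic problem could have chosen. The PA policy, in turn, falls short of the deterministic solution only through demand *below* the mean and through rounding. The values to be compared therefore lie in one short interval, and we never need to know which of them is larger.

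Section 2 reviews related work and Section 3 states the model. Section 4 proves the theorem, compares the proof with the original one and treats other models. Section 5 concludes.

## 2. Literature review

Bounding a stochastic network revenue problem by a deterministic one, and estimating the gap by the variability of demand, is the approach of Gallego and van Ryzin (1997). Cooper (2002) proves asymptotic optimality of allocation policies without overbooking. KvR adapt his analysis to virtual capacities, and theirs is the only earlier proof of the present theorem that we know of. Our lower bound on the PA policy is essentially the one in their Lemma 4.

Later work treats overbooking in other formulations. Kunnumkal et al. (2012) give an asymptotically tight upper bound for networks with product-specific no-shows. Dai et al. (2019) obtain a square-root loss for networks with cancellations and no-shows. Freund and Zhao (2022) achieve bounded loss on a single leg with an adaptive policy. Comparison with a hindsight optimum is standard; see the last paper and Bumpensanti and Wang (2020).

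We thus claim no novelty for square-root rates, hindsight benchmarks or the elementary device of truncation. The contribution is their use to obtain a shorter and complete proof of the KvR theorem.

## 3. An Overview of the Model and the Policy

For vectors, $\wedge$ and $\vee$ denote the componentwise minimum and maximum. Inequalities, positive parts, absolute values and integer parts are also componentwise, and $\mathbf 1$ is the vector of ones.

### 3.1 The Joint Problem and the Two-Stage Approximation

There are $m$ legs and $n$ products, with fares $r\ge0$ and a 0–1 leg-product incidence matrix $A$. We fix a scale $k\in\{1,2,\dots\}$ and mostly omit it from the notation. The leg capacities are $kc$, where $c\ge 0$. Requests arrive according to the sum of $k$ independent copies of a fixed arrival process. The total demand $D_j$ for product $j$ has mean $k\mu_j$ and variance $k\sigma_j^2<\infty$.

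With $u_i$ reservations on leg $i$, the show demand $Z_i(u_i)$ is Poisson with mean $p_iu_i$, where $0\le p_i\le1$. Each denied boarding costs $q_i\ge0$, so the expected overbooking cost is

$$C(u)=\sum_{i=1}^m q_i\,E\big[(Z_i(u_i)-kc_i)^+\big].$$

This function is continuous and non-decreasing, since raising $u_i$ adds an independent Poisson variable to $Z_i$. It also satisfies

$$C(u\vee kc)\le C(u)+C(kc), \tag{1}$$

because each leg's term on the left is one of its two non-negative terms on the right.

A non-anticipating policy $\pi$ accepts a random vector $N^\pi$ of requests, with $0\le N^\pi\le D$. The *joint problem* is

$$\nu^{**}=\sup_\pi E\big[r\cdot N^\pi-C(AN^\pi)\big]. \tag{2}$$

The *two-stage problem* commits to virtual capacities $u$ in advance and pays for them in full:

$$\nu=\sup_{u,\pi}\big\{E[r\cdot N^\pi]-C(u)\ :\ u\ge kc,\ AN^\pi\le u\ \text{a.s.}\big\}. \tag{3}$$

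### 3.2 The Deterministic Problem and the PA Policy

The deterministic counterpart of (3) is

$$\tilde\nu=\max_{x,u}\big\{r\cdot x-C(u)\ :\ u\ge kc,\ Ax\le u,\ 0\le x\le k\mu\big\}. \tag{4}$$

The maximum is attained, as one may take $u=Ax\vee kc$ and let $x$ range over a compact box. Let $(x^*,u^*)$ be any optimal solution. The PA policy accepts requests for product $j$ as long as their number does not exceed $x_j^*$. Its bookings and expected net revenue are

$$N=D\wedge\lfloor x^*\rfloor,\qquad V=E\big[r\cdot N-C(AN)\big].$$

KvR write the bookings as $D\wedge x^*$, without rounding. Our theorem covers both conventions.

Finally, we assume that

$$\rho=\max\{r\cdot x:\ Ax\le c,\ 0\le x\le\mu\}>0. \tag{5}$$

This holds whenever the capacities are positive and some product has a positive fare and positive mean demand. KvR leave nondegeneracy implicit, but some such condition is needed: if $\mu=0$, then $V=0$ and the ratio $\nu/V$ is undefined.

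## 4. Asymptotic Analysis

### 4.1 Analysis Based on Truncation

Our reference point is the value of the PA policy when it pays for the full virtual capacity,

$$L=E[r\cdot N]-C(u^*),$$

and our error term is

$$\varepsilon=E\big[r\cdot|D-k\mu|\big]+C(kc)+r\cdot\mathbf 1 .$$

The first lemma is the comparison described in the Introduction. Both lemmas are proved in the Appendix.

**Lemma 1.** *For every realization of $D$ and every real vector $y$ with $0\le y\le D$,*

$$r\cdot y-C(Ay)-r\cdot(D-k\mu)^+-C(kc)\ \le\ \tilde\nu\ \le\ r\cdot N-C(u^*)+r\cdot(k\mu-D)^++r\cdot\mathbf 1 .$$

The second lemma shows that the error is small relative to the reference value. Let $K=\sum_j r_j(\sigma_j+1)+\sum_i q_i\sqrt{p_ic_i}$, which does not depend on $k$.

**Lemma 2.** $\ \varepsilon\le K\sqrt k\ $ *and* $\ L\ge\rho k-\varepsilon$.

We can now prove the main result. The assertion $\nu/V\to1$ is Theorem 1 of KvR.

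**Theorem 1.** *In the model of Section 3, under condition (5), $\nu/V\to1$ and $\nu^{**}/V\to1$ as $k\to\infty$. For $k>(K/\rho)^2$, both ratios differ from one by at most $K/(\rho\sqrt k-K)$. The same holds if $V$ is computed from the unrounded bookings $D\wedge x^*$.*

**Proof.** Since $AN\le u^*$, the PA policy together with $u^*$ is feasible in (3). Since $C$ is non-decreasing, paying for a ceiling on bookings costs at least as much as paying for the bookings themselves. Hence

$$L\le\nu\le\nu^{**}\qquad\text{and}\qquad L\le V\le\nu^{**}.$$

Taking $y=N^\pi$ in Lemma 1, and then expectations, gives $\nu^{**}\le L+\varepsilon$. Thus $\nu$, $\nu^{**}$ and $V$ all lie in $[L,L+\varepsilon]$.

The unrounded version of $V$ lies there too. It is at least $L$ because $N\le D\wedge x^*$ and $A(D\wedge x^*)\le u^*$. It is at most $L+\varepsilon$ by Lemma 1 with $y=D\wedge x^*$.

For $k>(K/\rho)^2$, Lemma 2 gives $L>0$, and the ratio of any two numbers in this interval differs from one by at most

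$$\frac{\varepsilon}{L}\le\frac{K}{\rho\sqrt k-K}.\qquad\blacksquare$$

Lemma 1 holds for every $y$ on every sample path. The upper bound $L+\varepsilon$ therefore applies even to an airline that sees all of its demand in advance.

### 4.2 Comparison with the Original Proof

KvR use four lemmas. These draw on concavity and Jensen's inequality, on Karush-Kuhn-Tucker properties of the deterministic solution, and on a moment bound quoted from Gallego and van Ryzin (1997). The proof above tests the optimality of $(x^*,u^*)$ against two explicit feasible points. Its only probabilistic estimate is $E|X-EX|\le\sqrt{\operatorname{Var}X}$.

It also closes two gaps. First, their Lemma 3 bounds the scaled values from above, whereas passing from a difference to a ratio requires a positive bound from below. Our Lemma 2 supplies one.

Second, their Lemma 1 asserts that $\nu\ge V$. This can fail, because $\nu$ pays for the virtual capacity while $V$ pays only for actual bookings. Take one leg and one product with $r=q=1$, $0<p\le1$ and $c=2$. Let each copy of the arrival process consist of one request at a uniformly distributed time. Then $D=x^*=N=k$ and $u^*=2k$. Since $C$ is strictly increasing,

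$$\nu=k-C(2k)<k-C(k)=V\qquad\text{for every }k.$$

The theorem is unaffected, because placing $\nu$ and $V$ in a common interval requires no ordering between them.

### 4.3 Alternative Demand and Overbooking Models

The demand distribution and the Poisson formula are needed only for the estimate $\varepsilon\le K\sqrt k$, and the two limits need only $\varepsilon=o(k)$. Under (5), this gives two extensions.

- **General demand.** Suppose only that $E[D]=k\mu$ and that $D/k\to\mu$ in distribution. Then $E|D_j-k\mu_j|=2E[(k\mu_j-D_j)^+]=o(k)$ by bounded convergence. Both limits hold, without independent copies or finite variances.

- **General costs.** Both limits hold if $C$ is any sum of finite, non-negative, non-decreasing leg costs such that $C(kc)=o(k)$ and the maximum in (4) is attained. This includes the cancellation-rate model of KvR, in which $Z_i(u_i)=\alpha_iu_i$ for a random $\alpha_i\in[0,1]$ and $C(kc)=0$.

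## 5. Conclusion

Asymptotic optimality of the PA policy follows from a simple observation: removing bookings loses at most their fares. Applied once to demand above the mean and once to demand below it, this observation confines the policy value, the two-stage optimum and the joint optimum to one interval. In the model of Section 3, that interval has length $O(\sqrt k)$, while its endpoints grow linearly in $k$. The argument relies on fixed limits for each product, and it does not address bid-price controls or re-solving.

## Appendix

### Proof of Lemma 1

The pair $(y\wedge k\mu,\ Ay\vee kc)$ is feasible in (4), so

$$\tilde\nu\ \ge\ r\cdot(y\wedge k\mu)-C(Ay\vee kc).$$

Since $y\le D$, we have $y\wedge k\mu\ge y-(D-k\mu)^+$. This and (1) give the first inequality.

Next, $x^*\le k\mu\le D+(k\mu-D)^+$ and $x^*\le\lfloor x^*\rfloor+\mathbf 1$. Hence $x^*\le N+(k\mu-D)^++\mathbf 1$. Substituting this in $\tilde\nu=r\cdot x^*-C(u^*)$ gives the second inequality. $\blacksquare$

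### Proof of Lemma 2

The mean absolute deviation is at most the standard deviation. Together with $p_i\le1$, this gives

$$E|D_j-k\mu_j|\le\sigma_j\sqrt k,\qquad E\big[(Z_i(kc_i)-kc_i)^+\big]\le E|Z_i(kc_i)-kp_ic_i|\le\sqrt{kp_ic_i}.$$

Summing with weights $r_j$ and $q_i$, and using $1\le\sqrt k$, gives $\varepsilon\le K\sqrt k$.

If $x^0$ attains the maximum in (5), then $(kx^0,kc)$ is feasible in (4), so $\tilde\nu\ge\rho k-C(kc)$. Taking expectations in the second inequality of Lemma 1 now gives

$$L\ \ge\ \tilde\nu-E\big[r\cdot(k\mu-D)^+\big]-r\cdot\mathbf 1\ \ge\ \rho k-\varepsilon.\qquad\blacksquare$$

## References

Bumpensanti, P. and H. Wang (2020). A re-solving heuristic with uniformly bounded loss for network revenue management. *Management Science* 66, 2993–3009.

Cooper, W. L. (2002). Asymptotic behavior of an allocation policy for revenue management. *Operations Research* 50, 720–727.

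Dai, J., A. J. Kleywegt and Y. Xiao (2019). Network revenue management with cancellations and no-shows. *Production and Operations Management* 28, 292–318.

Freund, D. and J. Zhao (2022). Overbooking with bounded loss. arXiv:2204.11148.

Gallego, G. and G. van Ryzin (1997). A multiproduct dynamic pricing problem and its applications to network yield management. *Operations Research* 45, 24–41.

Karaesmen, I. and G. van Ryzin (2004). Coordinating overbooking and capacity control decisions on a network. Working paper, University of Maryland and Columbia University, June 20, 2004.

Kunnumkal, S., K. Talluri and H. Topaloglu (2012). A randomized linear programming method for network revenue management with product-specific no-shows. *Transportation Science* 46, 90–108.
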